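\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\Hs}{\mathcal H}
\newcommand{\So}{\mathsf S}
\newcommand{\op}{\mathrm{op}}
\title{Entangled measurements save a factor $m^2$ in high-accuracy tomography of fermions with locally bounded two-body interactions at any fixed positive temperature}
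\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tomography of Gibbs states of $m$ fermionic modes with unknown all-to-all two-body interactions. The total strength of the terms acting on any one mode is bounded by a constant, and the temperature is an arbitrary positive constant. For large $m$ and trace-distance error $\epsilon\le1/m$, we prove that the worst-case number of copies is $\Theta(m^6/\epsilon^2)$ for adaptive single-copy measurements without quantum memory, and $\Theta(m^4/\epsilon^2)$ for collective measurements. For $\epsilon$ between $1/m$ and a small constant, the single-copy rate is $m^4/\epsilon^4$ up to a factor $\log m$, while $\tilde O(m^3/\epsilon^3)$ copies suffice collectively. For $k$-body interactions and $\epsilon\le m^{1-k}$ the two rates are $\Theta(m^{3k}/\epsilon^2)$ and $\Theta(m^{2k}/\epsilon^2)$.

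The upper bounds rest on a stability theorem: the trace distance between two such Gibbs states is at most a constant, independent of $m$, times the Frobenius distance between their $2k$-point correlation tensors. It needs no geometry and no decay of correlations. Its proof also shows that the log-partition function of a bounded-degree qubit or fermion Hamiltonian is strongly convex, with a size-independent constant, at every fixed temperature. Finally, we answer a question of Rubin by proving the rates $m^6/\epsilon^2$ and $m^4/\epsilon^2$, for all $\epsilon$ below a constant, on a small Euclidean ball of quadratic-plus-quartic couplings. Constants depend on $k$, the temperature and the strength or degree bound. We count copies, not running time.
\end{abstract}

\section{Introduction and main results}\label{sec:intro}

The Gibbs states of quadratic fermionic Hamiltonians are Gaussian, and their tomography is well understood. On $m$ modes and at trace-distance error $\epsilon$, collective measurements need $\Theta(m^2/\epsilon^2)$ copies \cite{CFG26}. Rubin \cite{Rub26} proved that single-copy measurements need $\Omega(m^3/\epsilon^2)$. He matched this bound at fixed temperature by showing that the Frobenius distance between covariance matrices controls the trace distance, and later matched it for all Gaussian states \cite{Rub26c}. Question~10.7 of \cite{Rub26} asks whether the lower-bound argument survives the addition of quartic terms and gives $m^6/\epsilon^2$. That paper also leaves open a matching algorithm and an interacting version of its continuity bound.

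For interacting systems, control of the state by its correlations is a question about strong convexity of the log-partition function. Anshu, Arunachalam, Kuwahara and Soleimanifar \cite{AAKS21} proved strong convexity for lattice Hamiltonians at every temperature, with a constant inversely proportional to the system size. Haah, Kothari and Tang \cite{HKT22} obtained a size-independent constant for bounded-degree Hamiltonians above a threshold temperature. Bounded-degree Hamiltonians can be learned in polynomial time at any fixed temperature \cite{BLMT24}, and on lattices with nearly optimal sample complexity \cite{CAN25}. These results do not cover all-to-all interactions. For those, the standard maximum-entropy argument \cite{AAKS21,RF24} combined with fermionic shadows \cite{ZRM21} gives $O(m^4\log m/\epsilon^4)$ single copies for the two-body class defined below. We determine when that bound is optimal, what replaces it at higher accuracy, and what entangled measurements then gain.

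Let $c_1,\dots,c_{2m}$ be Majorana operators and let $c_S$ be their increasing product over a set $S$. For even $|S|$ put $\gamma_S=i^{|S|/2}c_S$. Fix $k$, and let $\I$ be the family of nonempty sets of even size at most $2k$. For $\theta\in\R^\I$ define
\[
K_\theta=\sum_{S\in\I}\theta_S\gamma_S,\qquad \rho_\theta=\frac{e^{K_\theta}}{\Tr e^{K_\theta}},\qquad
\Theta_b=\Big\{\theta:\ \max_a\sum_{S\ni a}|\theta_S|\le b\Big\}.
\]
Thus $\Theta_b$ describes all $k$-body Hamiltonians of local strength at most one, at inverse temperature $b$. We write $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, and $D$ for relative entropy.

A \emph{single-copy protocol} applies an arbitrary POVM to each copy in turn. It may use fresh ancillas, randomness and all earlier outcomes, but it retains only classical data. A \emph{collective protocol} applies any POVM to all copies together. Let $N_1(\Theta,\epsilon)$ and $N_\infty(\Theta,\epsilon)$ be the least numbers of copies with which protocols of the two kinds output a state $\hat\rho$ satisfying $T(\hat\rho,\rho_\theta)\le\epsilon$ with probability at least $2/3$, for every $\theta\in\Theta$.

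\begin{theorem}\label{thm:main}
Fix $k\ge2$ and $b>0$. There are positive constants $c,C,\epsilon_0,m_0$, depending only on $k$ and $b$, with the following property. Let $m\ge m_0$ and $0<\epsilon\le\epsilon_0m^{-(k-2)/4}$, and put
\[
s=\min\{m^{2k},\,m^2/\epsilon^2\},\qquad L=1+\log(m^{2k}/s).
\]
Then
\[
c\,\frac{m^ks}{\epsilon^2}\le N_1(\Theta_b,\epsilon)\le C\,\frac{m^ksL}{\epsilon^2},\qquad
c\,\frac{s}{\epsilon^2}\le N_\infty(\Theta_b,\epsilon)\le C\,\frac{m^k\sqrt{sL}}{\epsilon^2}.
\]
In particular, $N_1=\Theta(m^{3k}/\epsilon^2)$ and $N_\infty=\Theta(m^{2k}/\epsilon^2)$ when $\epsilon\le m^{1-k}$. The single-copy upper bound uses nonadaptive matchgate measurements.
\end{theorem}

The main work is the next theorem, whose case $k=1$ corresponds to \cite[Prop.~7.1]{Rub26}. Let $\Gamma(\rho)$ be the tensor with entries $\Tr(\rho\,c_{a_1}\cdots c_{a_{2k}})$, where repeated indices are allowed.

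\begin{theorem}[stability at every fixed temperature]\label{thm:stab}
For every $k\ge1$ and $b>0$ there is a constant $C$ such that, for all $m$ and all $\theta,\theta'\in\Theta_b$,
\[
\|\rho_\theta-\rho_{\theta'}\|_1^2\le D(\rho_\theta\|\rho_{\theta'})+D(\rho_{\theta'}\|\rho_\theta)\le C\,\|\Gamma(\rho_\theta)-\Gamma(\rho_{\theta'})\|_F^2 .
\]
\end{theorem}

The same proof removes both the size dependence in \cite{AAKS21} and the temperature restriction in the strong convexity bound of \cite{HKT22}.

\begin{corollary}[bounded degree]\label{cor:sparse}
Let $E_1,\dots,E_n$ be known distinct nonidentity terms: either monomials $\gamma_S$ with $S\in\I$, or Pauli strings of weight at most $k$ on $m$ qubits. Suppose each Majorana operator, or each qubit, occurs in at most $\Delta$ of them. Whenever $\|\theta\|_\infty\le\beta$, the Hessian of $\log\Tr\exp(\sum_j\theta_jE_j)$ is at least $cI$, where $c>0$ depends only on $k,\Delta,\beta$. For $\epsilon\le1$, nonadaptive single-copy measurements of $O_{k,\Delta,\beta}(m/\epsilon^2)$ copies determine the Gibbs state to trace distance $\epsilon$, and $\theta$ to Euclidean distance $\epsilon$, with probability at least $2/3$.
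\end{corollary}

Our last result answers both parts of \cite[Question~10.7]{Rub26} and supplies matching protocols.

\begin{theorem}[the quartic ball]\label{thm:ball}
Let $k=2$. There are absolute constants $r_0,c,C,\epsilon_0,m_0>0$ such that, on $B=\{\|\theta\|_2\le r_0\}$, the Fisher matrix of every one-copy POVM satisfies $\tr I(\theta)\le Cm^2$, and
\[
c\|\theta-\theta'\|_2\le T(\rho_\theta,\rho_{\theta'})\le\|\theta-\theta'\|_2 .
\]
For $m\ge m_0$ and $0<\epsilon\le\epsilon_0$, we have $N_1(B,\epsilon)=\Theta(m^6/\epsilon^2)$ and $N_\infty(B,\epsilon)=\Theta(m^4/\epsilon^2)$.
\end{theorem}

\paragraph{Rates and applications.}
Table~\ref{tab:rates} lists the two-body rates. At high accuracy, interactions raise the gain from entangled measurements from $m$ to $m^2$. They also create a range of accuracies in which the optimal single-copy cost grows as $\epsilon^{-4}$, which does not happen for Gaussian states. Theorem~\ref{thm:stab} converts an error bar on few-body correlations into an error bar on the whole thermal state, and it applies inside ordered phases and at phase transitions.

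\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Class & Accuracy & Single-copy & Collective\\
\midrule
Gaussian \cite{CFG26,Rub26,Rub26c} & $\epsilon\le\epsilon_0$ & $\Theta(m^3/\epsilon^2)$ & $\Theta(m^2/\epsilon^2)$\\
Two-body, $\Theta_b$ & $\epsilon\le1/m$ & $\Theta(m^6/\epsilon^2)$ & $\Theta(m^4/\epsilon^2)$\\
Two-body, $\Theta_b$ & $1/m\le\epsilon\le\epsilon_0$ & $\tilde\Theta(m^4/\epsilon^4)$ & $\Omega(m^2/\epsilon^4)$; $\tilde O(m^3/\epsilon^3)$\\
Two-body, ball $B$ & $\epsilon\le\epsilon_0$ & $\Theta(m^6/\epsilon^2)$ & $\Theta(m^4/\epsilon^2)$\\
\bottomrule
\end{tabular}
\caption{Worst-case copy counts for large $m$ and fixed $b$. A tilde hides at most a factor $\log m$.}
\label{tab:rates}
\end{table}

\paragraph{Method and credit.}
The lower bounds follow the outline of \cite{Rub26}: a one-copy information budget, a chain rule and a metric comparison. As there, the budget comes from the commutation index of Majorana monomials \cite{HO22,Lin25,KGKB25}. We replace the invariance of the quadratic span by exponential integrability of $K_\theta$. The final testing argument is modelled on the adaptive-sensing bound of Arias-Castro, Cand\`es and Davenport \cite{ACD13}.

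Theorem~\ref{thm:stab} comes from a reverse Poincar\'e inequality: in a Gibbs state, the $L^2$ norm of a low-degree polynomial controls the $L^2$ norms of all its derivatives (Proposition~\ref{prop:reverse}). For a classical smooth density one would prove this by integration by parts and Bochner's identity. Here, integration by parts produces an imaginary-time evolution, which need not be bounded at low temperature. We therefore smooth the Majorana operators in real time, a device used for Hamiltonian learning by Chen, Anshu and Nguyen \cite{CAN25}. The smoothed derivatives obey an exact Bochner identity whose curvature term is an anticommutator, and a Lieb--Robinson-type bound \cite{LR72} sums that term with no loss in $m$. The smoothing error is absorbed by an induction on the order of the derivative. To our knowledge this argument is new. A classical precedent for its conclusion is the anti-concentration bound for Ising models in \cite{DDDK21}.

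\paragraph{Scope of the claims.}
All rates are worst-case rates over the stated class, and the hard instances are close to the maximally mixed state. The low-temperature content lies in the upper bounds. Their constants, as proved, are iterated exponentials in $b$. For $\epsilon>m^{1-k}$ a factor $L$ remains in the single-copy rate, and we do not determine the collective rate. The class $\Theta_b$ excludes the Sachdev--Ye--Kitaev (SYK) model in its usual normalisation. Our estimator evaluates partition functions and is not claimed to be efficient.

\section{Setting and conventions}\label{sec:setting}

Write $q=2k$. Unless stated otherwise, constants implied by $\lesssim$ and $\asymp$ depend only on $k$ and $b$. The Majorana operators are Hermitian, act on $\mathbb C^{2^m}$, and satisfy $\{c_a,c_e\}=2\delta_{ae}$. Hence
\begin{equation}\label{eq:comm}
c_Sc_U=(-1)^{|S||U|-|S\cap U|}c_Uc_S .
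\end{equation}
The $c_S$ form an orthonormal basis for the normalised trace $\tau=2^{-m}\Tr$, and each $\gamma_S$ is a Hermitian involution. The \emph{degree} of an operator is the largest $|S|$ in its expansion. An operator has \emph{definite parity} if all these $|S|$ have the same parity. We put $\|X\|_{r,\tau}=(\tau|X|^r)^{1/r}$.

Let $\varphi_a$ be the $*$-automorphism that changes the sign of $c_a$ and fixes the other generators. Put $P_a=(1-\varphi_a)/2$, and let $\varphi_S$ and $P_S$ be the products over $a\in S$. The map $P_S$ keeps exactly the monomials whose index sets contain $S$. It commutes with taking adjoints and does not increase the operator norm.

We use two published facts. The first is the commutation-index bound (\cite[Thm.~1.2]{Lin25} and \cite[Lemma~18, Thm.~28]{KGKB25}): for each $j$ there is $C_j$ such that every state $\sigma$ satisfies
\begin{equation}\label{eq:budget}
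\sum_{|S|=2j}\Tr(\sigma\gamma_S)^2\le C_jm^j .
\end{equation}
By Cauchy--Schwarz it gives $\|K_v\|_\op\lesssim m^{k/2}\|v\|_2$. The second is a consequence of fermionic hypercontractivity \cite{CL93}:
\begin{equation}\label{eq:hyper}
\|X\|_{4,\tau}\le3^k\|X\|_{2,\tau}\qquad\text{if }\deg X\le2k .
\end{equation}
We also use the Schur test: a nonnegative matrix whose row and column sums are at most $R$ has operator norm at most $R$.

Let $\rho=\rho_\theta$ have eigenvalues $\rho_i$, and put $\omega_{ij}=\log(\rho_i/\rho_j)$. For $X^\dagger=\pm X$ define, in the eigenbasis of $\rho$, the measure
\[
\nu_X=\sum_{i,j}\tfrac12(\rho_i+\rho_j)|X_{ij}|^2\,\delta_{\omega_{ij}} .
\]
Its total mass is $\Tr(\rho X^\dagger X)$. The gradient of $\log\Tr e^{K_\theta}$ is the vector $\mu(\theta)$ with entries $\mu_S=\Tr(\rho_\theta\gamma_S)$. By Duhamel's formula, its second derivative in direction $v$ is
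\begin{equation}\label{eq:hess}
\Hs_\theta(v)=\int\frac{\tanh(\omega/2)}{\omega/2}\,d\nu_V(\omega),\qquad V=K_v-\Tr(\rho_\theta K_v).
\end{equation}
For a coordinate vector $\mathbf e_S$ this is at most $1$, so
\begin{equation}\label{eq:coord}
D(\rho_\theta\|\rho_{\theta\pm\eta\mathbf e_S})\le\eta^2/2 .
\end{equation}
Finally, let $v=\theta'-\theta$ and $\J=D(\rho_\theta\|\rho_{\theta'})+D(\rho_{\theta'}\|\rho_\theta)$. Pinsker's inequality and the definition of $D$ give
\begin{equation}\label{eq:J}
\|\rho_\theta-\rho_{\theta'}\|_1^2\le\J=v\cdot\big(\mu(\theta')-\mu(\theta)\big)=\int_0^1\Hs_{\theta+tv}(v)\,dt .
\end{equation}

\section{The information budget of one interacting copy}\label{sec:budget}

The lower bounds take place where the convex function
\[
\zeta(\theta)=\tau\cosh(8K_\theta)-1
\]
is small. In this section and the next, constants depend only on $k$.

\begin{proposition}\label{prop:budget}
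Let $\zeta(\theta)\le1$ and $0<\eta\le1$. Let $Q_\theta$ be the outcome law of any one-copy POVM, and $I(\theta)$ its Fisher matrix. Then
\[
\tr I(\theta)\lesssim m^k,\qquad \sum_{S\in\I}\sum_\pm D(Q_\theta\|Q_{\theta\pm\eta\mathbf e_S})\lesssim\eta^2m^k+\eta^4m^{2k}.
\]
\end{proposition}

\begin{proof}
Ancillas can be absorbed into the POVM, and refining it cannot decrease either left side. So take effects $2^m|x\rangle\langle x|\,dw(x)$, with unit vectors $x$ and a probability measure $w$. Writing $\langle A\rangle=\langle x|A|x\rangle$, we have $\int\langle A\rangle\,dw=\tau A$. Put $K=K_\theta$, $h_\theta=\langle e^K\rangle$ and $z=\tau e^K\ge1$, so that $dQ_\theta=z^{-1}h_\theta\,dw$.

Jensen's inequality gives $\|e^{uK}x\|^2\le\langle e^{2K}\rangle^u$ for $0\le u\le1$. Hence the derivative of $h_\theta$ in direction $v$, which is $\int_0^1\langle e^{uK}K_ve^{(1-u)K}\rangle\,du$, has absolute value at most $\|K_v\|_\op\langle e^{2K}\rangle^{1/2}$. By \eqref{eq:budget},
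\[
\sum_S\Big(\frac{\partial h_\theta}{\partial\theta_S}\Big)^2\lesssim m^k\langle e^{2K}\rangle .
\]
Also $\tau e^{uK}\le4$ for $|u|\le8$. Cauchy--Schwarz and Jensen therefore give
\begin{equation}\label{eq:first}
\int\sum_S\Big(\frac{\partial h_\theta}{\partial\theta_S}\Big)^2\langle e^{-K}\rangle\,dw\lesssim m^k\big(\tau e^{4K}\,\tau e^{-2K}\big)^{1/2}\lesssim m^k .
\end{equation}
The score is the centred gradient of $\log h_\theta$, and $1/h_\theta\le\langle e^{-K}\rangle$. This proves the first claim.

Now let $\theta'=\theta\pm\eta\mathbf e_S$. Two applications of Jensen's inequality give $1/h_{\theta'}\le e^{\eta-\langle K\rangle}\le3\langle e^{-K}\rangle$. For probability densities $f,g$ and any positive multiple $\tilde g$ of $g$,
\[
D(f\|g)\le\int\big(f\log(f/\tilde g)-f+\tilde g\big)\le\int(f-\tilde g)^2/\tilde g .
\]
Taking $\tilde g=h_{\theta'}/z$, we obtain $D(Q_\theta\|Q_{\theta'})\le3\int(h_{\theta'}-h_\theta)^2\langle e^{-K}\rangle\,dw$.

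Write $h_{\theta'}-h_\theta=\pm\eta\,\partial h_\theta/\partial\theta_S+\langle R\rangle$, where $R$ is the Hermitian Taylor remainder of $e^{K\pm\eta\gamma_S}$. Duhamel's formula and H\"older's inequality bound the second $t$-derivative of $e^{K+t\gamma_S}$, in the norm $\|\cdot\|_{4,\tau}$, by $\|e^{K+t\gamma_S}\|_{4,\tau}\le e^{|t|}\|e^K\|_{4,\tau}$. So $\|R\|_{4,\tau}\lesssim\eta^2$, and
\[
\int\langle R\rangle^2\langle e^{-K}\rangle\,dw\le\|R\|_{4,\tau}^2(\tau e^{-2K})^{1/2}\lesssim\eta^4 .
\]
Sum over the $O(m^{2k})$ sets $S$, using \eqref{eq:first} for the linear terms.
\end{proof}

\section{Parameter distance and trace distance near infinite temperature}\label{sec:metric}

The first lemma adapts \cite[Sec.~5]{Rub26}. Put $\zeta_0=(9^{-k}/10)^4$.

\begin{lemma}\label{lem:metric}
If $\zeta(\theta),\zeta(\theta')\le\zeta_0$, then $\frac14\,9^{-k}\|\theta-\theta'\|_2\le T(\rho_\theta,\rho_{\theta'})\le\|\theta-\theta'\|_2$.
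\end{lemma}

\begin{proof}
Let $v=\theta'-\theta$, $V=K_v$ and $y=\zeta_0^{1/4}$. By H\"older's inequality and \eqref{eq:hyper},
\[
\|v\|_2\ge\|V\|_{1,\tau}\ge\|V\|_{2,\tau}^3/\|V\|_{4,\tau}^2\ge9^{-k}\|v\|_2 .
\]
Let $K=K_{\theta+tv}$ with $0\le t\le1$, and let a prime denote $d/dt$. By convexity $\zeta\le\zeta_0$ on this segment. The scalar inequality $(e^{|x|}-1)^4\le\cosh8x-1$ gives $\|e^{uK}-1\|_{4,\tau}\le y$ for $0\le u\le1$. We have
\[
(e^K)'-V=\int_0^1\big[(e^{uK}-1)Ve^{(1-u)K}+V(e^{(1-u)K}-1)\big]du ,
\]
so $\|(e^K)'-V\|_{1,\tau}\le3y\|v\|_2$. For $z=\tau e^K$ we have $1\le z\le1+y$ and $|z'|=|\tau(V(e^K-1))|\le y\|v\|_2$. The quotient rule now gives
\[
\|(e^K/z)'-V\|_{1,\tau}\le5y\|v\|_2=\tfrac12\,9^{-k}\|v\|_2 .
\]
Integrate over $t$. The increment of $e^K/z$ has $\|\cdot\|_{1,\tau}$ norm $2T(\rho_\theta,\rho_{\theta'})$, and both bounds follow.
\end{proof}

Hypercontractivity alone does not make a quartic polynomial exponentially integrable. An additional cancellation does.

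\begin{lemma}\label{lem:quartic}
For $k=2$ there is an absolute constant $r_0>0$ such that $\|\theta\|_2\le r_0$ implies $\zeta(\theta)\le\zeta_0$.
\end{lemma}

\begin{proof}
Fix $m$ and an integer $\ell\ge1$. Let $h\in[1,\infty)$ be the largest ratio $\|X\|_{2\ell,\tau}/\|X\|_{2,\tau}$ over nonzero even Hermitian $X$ of degree at most four. We use the exchangeable-pair calculation of \cite{MJCFT14}.

Let $X$ be Hermitian and homogeneous of degree $d\in\{2,4\}$. Since $\sum_aP_aX=dX$,
\[
d\,\tau X^{2\ell}=\frac14\sum_a\tau\big[(X-\varphi_aX)(X^{2\ell-1}-(\varphi_aX)^{2\ell-1})\big]\le2\ell\sum_a\tau\big[(P_aX)^2X^{2\ell-2}\big].
\]
For the inequality, sum the scalar bound
\[
(x-y)(x^{2\ell-1}-y^{2\ell-1})\le\ell(x-y)^2(x^{2\ell-2}+y^{2\ell-2})
\]
against the squared overlaps of eigenvectors of $X$ and $\varphi_aX$, and use the invariance of $\tau$ and of $(P_aX)^2$ under $\varphi_a$.

Any two monomials of $P_aX$ share the index $a$. If they share no other index, they anticommute by \eqref{eq:comm}. Thus $(P_aX)^2$ again has degree at most four, and \eqref{eq:hyper} gives
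\[
\|(P_aX)^2\|_{\ell,\tau}\le h\|P_aX\|_{4,\tau}^2\le81h\|P_aX\|_{2,\tau}^2 .
\]
As $\sum_a\|P_aX\|_{2,\tau}^2=d\|X\|_{2,\tau}^2$, H\"older's inequality yields $\|X\|_{2\ell,\tau}^2\le162\ell h\|X\|_{2,\tau}^2$. Constants satisfy the same bound. Adding the three homogeneous parts of a general $X$ gives $h^2\le486\ell h$, so $h\le486\ell$. Hence
\[
\zeta(\theta)\le\sum_{\ell\ge1}\frac{(8\cdot486\,\ell\,\|\theta\|_2)^{2\ell}}{(2\ell)!}\le\sum_{\ell\ge1}(6000\|\theta\|_2)^{2\ell},
\]
which tends to zero with $\|\theta\|_2$, uniformly in $m$.
\end{proof}

Together with Proposition~\ref{prop:budget}, these lemmas prove the Fisher and metric statements of Theorem~\ref{thm:ball}.

\section{Adaptive protocols and proof of the lower bounds}\label{sec:lower}

We treat Theorems~\ref{thm:main} and~\ref{thm:ball} together. Let $\Theta$ be $\Theta_b$ or $B$; in the second case take $k=2$ and $s=m^4$. We assume that $m_0$ is large and $\epsilon_0$ is small.

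\paragraph{The prior.}
Only the $p=\binom{2m}{2k}\asymp m^{2k}$ sets of size $2k$ are used. For a constant $\xi\le1/100$ to be chosen, put
\[
\varpi=\xi s/m^{2k},\qquad n=\varpi p,\qquad \eta=30\cdot9^k\epsilon/\sqrt n .
\]
Draw the $\theta_S$ independently, equal to $0$ with probability $1-\varpi$ and to each of $\pm\eta$ with probability $\varpi/2$. Call a possible value of $\theta$ \emph{good} if
\[
0.9n\le|\supp\theta|\le2n,\qquad\zeta(\theta)\le\zeta_0,\qquad\theta\in\Theta .
\]
We claim that $\theta$ is good with probability at least $0.9$.

For fixed $\xi$ we have $n\gtrsim m^2$, so the first condition holds with probability tending to one. For the second, apply the Golden--Thompson inequality to one coordinate at a time, as in \cite{AW02}. Since $\E e^{\pm8\theta_S\gamma_S}$ is the scalar $1+\varpi(\cosh8\eta-1)$, this gives
\[
\E\zeta\le\exp\big(n(\cosh8\eta-1)\big)-1\lesssim\epsilon^2,
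\]
and Markov's inequality applies.

If $\Theta=B$, the third condition follows from the first, because $\|\theta\|_2\le\eta\sqrt{2n}\lesssim\epsilon$. If $\Theta=\Theta_b$, the number of active sets containing a given index is binomial with mean $kn/m\gtrsim m$. By Chernoff's bound, all $2m$ of these numbers are at most $2kn/m$ with probability tending to one. The local strength is then at most $60k9^k\epsilon\sqrt n/m$. As $s\le m^2/\epsilon^2$, this is at most $b$ once $\xi$ is small in terms of $k$ and $b$. The claim follows.

With $\xi$ fixed, the assumed range of $\epsilon$ gives
\begin{equation}\label{eq:eta}
\eta^2\asymp\epsilon^2/s\le\max\{\epsilon^2m^{-2k},\,\epsilon^4m^{-2}\}\le m^{-k}.
\end{equation}

\paragraph{A learner finds most of the support.}
Given the output $\hat\rho$ of a successful protocol, choose a good $\hat\theta$ minimising $T(\rho_{\hat\theta},\hat\rho)$. With probability at least $0.6$, the true $\theta$ is good and $T(\hat\rho,\rho_\theta)\le\epsilon$. On that event Lemma~\ref{lem:metric} gives $\|\hat\theta-\theta\|_2\le8\cdot9^k\epsilon$. So $\hat\theta$ misses at most $64n/900$ active sets and finds at least $0.8n$. It always has at most $2n$ nonzero entries. Therefore
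\begin{equation}\label{eq:gap}
\frac1p\sum_S\Prob(\hat\theta_S\ne0\mid\theta_S\ne0)\ge0.48,\qquad
\frac1p\sum_S\Prob(\hat\theta_S\ne0\mid\theta_S=0)\le\frac{2\varpi}{1-\varpi}\le0.03 .
\end{equation}

\paragraph{The information this requires.}
Let $\mathsf P_\theta$ be the law of the full transcript on $N$ copies. It is defined for every $\theta\in\R^\I$. Put
\[
\bar D=\max_{\theta\text{ good}}\ \frac1{2p}\sum_{S,\pm}D(\mathsf P_\theta\|\mathsf P_{\theta\pm\eta\mathbf e_S}).
\]
The prior conditioned on $\theta_S\ne0$ is obtained from the prior conditioned on $\theta_S=0$ by adding $\pm\eta\mathbf e_S$ with a random sign. So \eqref{eq:gap}, Pinsker's inequality and Jensen's inequality give
\[
0.45\le\frac1{1-\varpi}\,\E\,\frac1{2p}\sum_{S,\pm}d_{\rm TV}(\mathsf P_\theta,\mathsf P_{\theta\pm\eta\mathbf e_S})\le\frac{0.1+\sqrt{\bar D/2}}{0.99}.
\]
Hence $\bar D\ge1/5$.

For a collective protocol, data processing and \eqref{eq:coord} give $\bar D\le N\eta^2/2$. Thus $N\gtrsim s/\epsilon^2$.

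For a single-copy protocol, the chain rule writes each divergence as a sum of $N$ conditional one-copy divergences. The histories are averaged under $\mathsf P_\theta$, which is the same law for every $S$. We may therefore sum over $S$ first and apply Proposition~\ref{prop:budget} to the POVM chosen by each history. By \eqref{eq:eta},
\[
\bar D\lesssim N(\eta^2m^{-k}+\eta^4)\lesssim N\eta^2m^{-k}.
\]
Thus $N\gtrsim m^ks/\epsilon^2$. This proves all the lower bounds.\qed

\section{Stability at every fixed temperature}\label{sec:stab}

Fix $\theta\in\Theta_b$ and write $K=K_\theta$, $\rho=\rho_\theta$ and $\alpha_t(A)=e^{itK}Ae^{-itK}$. Equip operators with the inner product $\langle X,Y\rangle_\rho=\Tr(\rho X^\dagger Y)$. Even and odd operators are orthogonal, and $\|AX\|_\rho\le\|A\|_\op\|X\|_\rho$. Multiplication on the right obeys no such bound, which is the difficulty at low temperature. We work with
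\[
\So(X)^2=\sum_S\|P_SX\|_\rho^2,\qquad \So_+(X)^2=\sum_{S\ne\emptyset}\|P_SX\|_\rho^2 ,
\]
where $S$ ranges over index sets of both parities.

For operators $A,X$ of definite parities $|A|,|X|\in\{0,1\}$, let $[A,X\}=AX-(-1)^{|A||X|}XA$. Equation \eqref{eq:comm} and the binomial expansion of $(1-2)^{|S\cap U|}$ give
\begin{equation}\label{eq:order}
(-1)^{|A||X|}XA=\sum_S(-2)^{|S|}(P_SA)(P_SX),\qquad
[A,X\}=-\sum_{S\ne\emptyset}(-2)^{|S|}(P_SA)(P_SX).
\end{equation}
The first identity moves a right multiplier to the left. Only sets with $|S|\le\deg X$ contribute.

Define the derivative $\partial_aX=\frac12[c_a,X\}=c_aP_aX$. Then $P_S\partial_aX$ is zero for $a\in S$ and equals $c_aP_{S\cup\{a\}}X$ otherwise. Consequently
\begin{equation}\label{eq:grad}
\So_+(X)^2\le\sum_a\So(\partial_aX)^2\le(\deg X)\,\So_+(X)^2 .
\end{equation}

\subsection{Locality in real time}

Put $\Lambda_j(A)=\sum_{1\le|S|\le j}\|P_SA\|_\op$ and $\lambda=2^{q+2}(q+1)b$.

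\begin{lemma}\label{lem:LR}
For $1\le j\le q+1$ and real $t$, we have $\Lambda_j(\alpha_tA)\le e^{\lambda|t|}\Lambda_j(A)$.
\end{lemma}

\begin{proof}
Iterating the identity $P_a[K,A]=[P_aK,A]+[\varphi_aK,P_aA]$ gives
\[
P_S[K,A]=\sum_{U\subseteq S}[\varphi_{S\setminus U}P_UK,\ P_{S\setminus U}A].
\]
In the differential equation for $P_S\alpha_tA$, the term $U=\emptyset$ generates a unitary conjugation and does not change the norm. For a set $R$ of even size, conjugation by $\gamma_R$ is $\varphi_R$, so $\|[\gamma_R,Y]\|_\op\le2\sum_{e\in R}\|P_eY\|_\op$. For $t\ge0$ it follows that
\[
\|P_S\alpha_tA\|_\op\le\|P_SA\|_\op+2\int_0^t\sum_{\emptyset\ne U\subseteq S}\ \sum_{R\supseteq U}|\theta_R|\sum_{e\in R}\|P_{(S\setminus U)\cup\{e\}}\alpha_uA\|_\op\,du .
\]
Sum over $1\le|S|\le j$. The set $W=(S\setminus U)\cup\{e\}$ also satisfies $1\le|W|\le j$, because $U$ is nonempty. Given $W$, there are at most $j$ choices of $e$ and two of $S\setminus U$. The sets $R\ni e$ have total weight at most $b$, and each has at most $2^q$ subsets $U$. Hence
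\[
\Lambda_j(\alpha_tA)\le\Lambda_j(A)+\lambda\int_0^t\Lambda_j(\alpha_uA)\,du ,
\]
and Gr\"onwall's inequality applies. For $t<0$ replace $K$ by $-K$.
\end{proof}

\begin{lemma}\label{lem:kernels}
Let $X$ and $Y_1,\dots,Y_{2m}$ have definite parity and degree at most $q$. For real $t,u$ put $F_{ae}=\{\alpha_tc_a,\alpha_uc_e\}$. Then
\begin{align}
\sum_a\big\|[\alpha_tc_a-c_a,X\}\big\|_\rho^2&\lesssim t^2e^{2\lambda|t|}\,\So_+(X)^2,\label{eq:k1}\\
\sum_{a,e}\Big(|\langle Y_a,F_{ae}Y_e\rangle_\rho|+|\langle Y_a,Y_eF_{ae}\rangle_\rho|\Big)&\lesssim e^{2\lambda(|t|+|u|)}\sum_a\So(Y_a)^2.\label{eq:k2}
\end{align}
\end{lemma}

\begin{proof}
Put $A_a=\alpha_tc_a-c_a=\int_0^t\alpha_r(i[K,c_a])\,dr$. Consider the matrix with entries $\|P_SA_a\|_\op$, with rows $a$ and columns $1\le|S|\le q$. Since $\Lambda_q([K,c_a])\le2^qb$, Lemma~\ref{lem:LR} bounds its row sums by $2^qb|t|e^{\lambda|t|}$. For a column $S$, choose $e\in S$. Then
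\[
\|P_SA_a\|_\op\le\|P_eA_a\|_\op=\tfrac12\|\{c_e,\alpha_tc_a\}-2\delta_{ae}\|_\op=\|P_a(\alpha_{-t}c_e-c_e)\|_\op ,
\]
so the column sums obey the same bound. Now \eqref{eq:order} and the Schur test give \eqref{eq:k1}.

For \eqref{eq:k2}, let $M_{ae}=\|F_{ae}\|_\op+\Lambda_q(F_{ae})$. By \eqref{eq:order}, each of the two inner products is at most $2^qM_{ae}\So(Y_a)\So(Y_e)$. Since $F_{ae}=2\alpha_t(\partial_a\alpha_{u-t}c_e)$, two applications of Lemma~\ref{lem:LR} give
\[
\sum_aM_{ae}\le2(q+1)e^{\lambda|t|}\Lambda_{q+1}(\alpha_{u-t}c_e)\le2(q+1)e^{2\lambda(|t|+|u|)}.
\]
The sum over $e$ is bounded symmetrically. Apply the Schur test again.
\end{proof}

\subsection{A reverse Poincar\'e inequality}

\begin{lemma}[integration by parts]\label{lem:parts}
For every $\eta>0$ there is $C_\eta$, depending only on $\eta,k,b$, such that every $X$ of definite parity and degree at most $q$ satisfies
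\[
\sum_a\|\partial_aX\|_\rho^2\le\eta\,\So_+(X)^2+C_\eta\|X\|_\rho^2 .
\]
\end{lemma}

\begin{proof}
Let $g$ be the centred Gaussian density with standard deviation $\delta\le1$. Define
\[
\tilde c_a=\int g(t)\,\alpha_t(c_a)\,dt,\qquad \hat c_a=\rho\tilde c_a\rho^{-1}=\int g(t+i)\,\alpha_t(c_a)\,dt .
\]
The last equality is a contour shift, and $|g(t+i)|=e^{1/(2\delta^2)}g(t)$. Put $\nabla_aX=\frac12[\tilde c_a,X\}$. Integrating the square root of \eqref{eq:k1} against $g$ gives
\begin{equation}\label{eq:smooth}
\Big(\sum_a\|\nabla_aX-\partial_aX\|_\rho^2\Big)^{1/2}\lesssim\delta\,\So_+(X),
\qquad\text{and so}\qquad\sum_a\|\nabla_aX\|_\rho^2\lesssim\So_+(X)^2,
\end{equation}
with constants independent of $\delta$.

For $\langle\cdot,\cdot\rangle_\rho$, the adjoint of $X\mapsto AX$ is $Y\mapsto A^\dagger Y$, and the adjoint of $X\mapsto XA$ is $Y\mapsto Y\rho A^\dagger\rho^{-1}$. Since $\nabla_a$ reverses parity,
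\[
\nabla_aY=\tfrac12\big(\tilde c_aY-(-1)^{|Y|}Y\tilde c_a\big),\qquad
\nabla_e^*Y=\tfrac12\big(\tilde c_eY+(-1)^{|Y|}Y\hat c_e\big).
\]
In the anticommutator of these maps, the terms with one factor on each side of $Y$ cancel. What remains is the Bochner identity
\begin{equation}\label{eq:bochner}
(\nabla_a\nabla_e^*+\nabla_e^*\nabla_a)Y=\tfrac14\big(\{\tilde c_a,\tilde c_e\}Y+Y\{\tilde c_a,\hat c_e\}\big).
\end{equation}

Set $Y_a=\partial_aX$ and $W=\sum_a\nabla_a^*Y_a$. By \eqref{eq:bochner},
\[
\|W\|_\rho^2=\frac14\sum_{a,e}\big\langle Y_a,\ \{\tilde c_a,\tilde c_e\}Y_e+Y_e\{\tilde c_a,\hat c_e\}\big\rangle_\rho-\sum_{a,e}\langle\nabla_eY_a,\nabla_aY_e\rangle_\rho .
\]
Insert the integrals defining $\tilde c$ and $\hat c$ in the first sum. By \eqref{eq:k2} and \eqref{eq:grad}, its absolute value is $\lesssim e^{1/(2\delta^2)}\So_+(X)^2$. The second sum has absolute value at most $\sum_{a,e}\|\nabla_aY_e\|_\rho^2$, which is $\lesssim\So_+(X)^2$ by \eqref{eq:smooth} and \eqref{eq:grad}. Thus $\|W\|_\rho\lesssim e^{1/(4\delta^2)}\So_+(X)$. Finally,
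\begin{align*}
\sum_a\|\partial_aX\|_\rho^2&=\langle X,W\rangle_\rho+\sum_a\langle\partial_aX-\nabla_aX,\partial_aX\rangle_\rho\\
&\lesssim e^{1/(4\delta^2)}\|X\|_\rho\,\So_+(X)+\delta\,\So_+(X)^2 .
\end{align*}
Choose $\delta$ small in terms of $\eta$, and apply the arithmetic--geometric mean inequality to the first term.
\end{proof}

\begin{proposition}\label{prop:reverse}
Every $X$ of definite parity and degree at most $q$ satisfies $\So(X)\lesssim\|X\|_\rho$.
\end{proposition}

\begin{proof}
Put $x_j=\sum_{|S|=j}\|P_SX\|_\rho^2$ and $\Sigma_j=x_j+\dots+x_q$. Let $Y=c_S^\dagger P_SX$. Then $\|P_UY\|_\rho$ equals $\|P_{S\cup U}X\|_\rho$ when $U\cap S=\emptyset$, and is zero otherwise. Apply Lemma~\ref{lem:parts} to $Y$ and sum over $|S|=j-1$. For $1\le j\le q$ and every $\eta>0$, this gives
\[
x_j\le\eta\,2^q\Sigma_j+C_\eta x_{j-1}.
\]
We show by downward induction that $\Sigma_j\le A_jx_j$ for constants $A_j$. This holds for $j=q$ with $A_q=1$. Given $A_j$, take $\eta=1/(2^{q+1}A_j)$. Then $x_j\le2C_\eta x_{j-1}$, so $A_{j-1}=1+2A_jC_\eta$ works. The case $j=0$ is the proposition.
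\end{proof}

\subsection{From the variance to the Hessian}

The kernel in \eqref{eq:hess} is small at large $|\omega|$. We must therefore show that $\nu_V$ does not escape to high frequencies. The use of commutator moments for this purpose goes back to Falk and Bruch \cite{FB69}. Write $\ad X=[K,X]$.

\begin{lemma}\label{lem:freq}
Let $X^\dagger=\pm X$ have definite parity and degree at most $d$. For every $r\ge0$, we have $\So(\ad^rX)\lesssim\So(X)$. In this lemma and its proof, constants may also depend on $d$ and $r$.
\end{lemma}

\begin{proof}
We first show that, for fixed $l$ and for $Y$ of definite parity and bounded degree,
\begin{equation}\label{eq:tame}
\sum_a\So\big([\ad^lc_a,Y\}\big)^2\lesssim\So_+(Y)^2 .
\end{equation}
For $e\notin S$ we have $P_S(c_eY)=c_eP_SY$ and $P_{S\cup\{e\}}(c_eY)=c_e(P_SY-P_{S\cup\{e\}}Y)$. Hence $\So(c_eY)\le2\So(Y)$. Since $\pm Yc_e=c_eY-2\partial_eY$, also $\So(Yc_e)\le4\So(Y)$. The Leibniz rule then gives
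\[
\So\big([c_U,Y\}\big)\le4^{|U|}\sum_{e\in U}\So(\partial_eY).
\]
Expand $\ad^lc_a=\sum_UA_{aU}c_U$, where $|U|\le1+lq$. By induction on $l$,
\[
\max_a\sum_U|A_{aU}|\lesssim1,\qquad\max_e\sum_a\sum_{U\ni e}|A_{aU}|\lesssim1 .
\]
Indeed, one more commutator replaces $c_U$ by terms $2\theta_R\gamma_Rc_U$ with $R\cap U\ne\emptyset$, and such sets $R$ have total weight at most $b|U|$. This handles the first sum, and the part of the second in which $e\in U$. For the part with $e\in R$, choose $R\ni e$, then an index of $R$ that lies in $U$, and use the previous bound on the second sum. The Schur test for the matrix $\sum_{U\ni e}|A_{aU}|$, together with \eqref{eq:grad}, proves \eqref{eq:tame}.

We now prove the lemma by induction on $d$, for all $r$ at once. The case $d=0$ is trivial. Both $\partial_a$ and $\ad$ preserve the class of operators of definite parity with $X^\dagger=\pm X$. Put $X_r=\ad^rX$. The Leibniz rule for $\ad^r[c_a,X\}$ reads
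\[
\partial_aX_r=\ad^r(\partial_aX)-\frac12\sum_{l=1}^r\binom rl[\ad^lc_a,X_{r-l}\}.
\]
Apply the induction hypothesis to $\partial_aX$, and \eqref{eq:tame} to the other terms. By \eqref{eq:grad} and an inner induction on $r$, we get $\So_+(X_r)\lesssim\So_+(X)$ for all $r$.

It remains to bound $\|X_r\|_\rho$. By \eqref{eq:order} and Cauchy--Schwarz,
\begin{equation}\label{eq:expect}
\big|\Tr\rho[X_r,X_{r'}\}\big|\lesssim\So_+(X_r)\,\So_+(X_{r'})\lesssim\So_+(X)^2\qquad(r'=r,r+1).
\end{equation}
If $X$ is odd, the left side with $r'=r$ equals $2\|X_r\|_\rho^2$, and we are done. If $X$ is even, a computation in the eigenbasis of $\rho$ gives
\[
\|X_r\|_\rho^2=\int\omega^{2r}d\nu_X,\qquad\big|\Tr\rho[X_r,X_{r+1}]\big|=2\int\omega^{2r+1}\tanh(\omega/2)\,d\nu_X .
\]
Since $\omega^{2r}\le1+3\omega^{2r+1}\tanh(\omega/2)$ for all real $\omega$, \eqref{eq:expect} yields $\|X_r\|_\rho^2\lesssim\|X\|_\rho^2+\So_+(X)^2$.
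\end{proof}

Define the weights $w_S=m^{k-|S|/2}$ for $S\in\I$.

\begin{proposition}[strong convexity]\label{prop:convex}
For $\theta\in\Theta_b$ and $v\in\R^\I$,
\[
\Hs_\theta(v)\gtrsim\sum_{S\in\I}v_S^2/w_S .
\]
If each index lies in at most $\Delta$ sets of $\supp v$, then $\Hs_\theta(v)\ge c\|v\|_2^2$, where $c>0$ depends only on $k,b,\Delta$.
\end{proposition}

\begin{proof}
Let $V=K_v-\Tr(\rho K_v)$. Lemma~\ref{lem:freq} and Proposition~\ref{prop:reverse} give
\[
\int\omega^2d\nu_V=\|\ad V\|_\rho^2\lesssim\So(V)^2\lesssim\|V\|_\rho^2=\int d\nu_V .
\]
So at least half of the mass of $\nu_V$ lies in a fixed bounded interval. By \eqref{eq:hess} and Proposition~\ref{prop:reverse},
\[
\Hs_\theta(v)\gtrsim\|V\|_\rho^2\gtrsim\So_+(V)^2 .
\]
For $S\in\I$ put
\[
u_S=\Tr(\rho\,\gamma_SP_SV)=v_S+\sum_{R\supsetneq S}\pm v_R\,\mu_{R\setminus S}.
\]
Then $|u_S|\le\|P_SV\|_\rho$, so $\|u\|_2^2\lesssim\Hs_\theta(v)$. Let $v^{(j)}$ be the part of $v$ on sets of size $2j$. Apply Cauchy--Schwarz and \eqref{eq:budget} to the terms with $|R|=2l$, and then sum over $|S|=2j$. This gives
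\[
\|v^{(j)}\|_2^2\lesssim\|u\|_2^2+\sum_{l>j}m^{l-j}\|v^{(l)}\|_2^2 .
\]
Downward induction on $j$ shows that $m^{j-k}\|v^{(j)}\|_2^2\lesssim\|u\|_2^2$, which is the first claim. Under the degree bound, each sum over $R$ has at most $\Delta$ terms, and $|\mu_{R\setminus S}|\le1$. The factor $m^{l-j}$ can then be replaced by $\Delta$, which gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
The set $\Theta_b$ is convex. With $v=\theta'-\theta$, equation \eqref{eq:J} and Proposition~\ref{prop:convex} give
\begin{equation}\label{eq:Jlower}
\J\gtrsim\sum_Sv_S^2/w_S .
\end{equation}
Cauchy--Schwarz in \eqref{eq:J} now yields $\J\lesssim\sum_Sw_S(\mu_S(\theta')-\mu_S(\theta))^2$. Up to a fixed phase, $\mu_S$ occurs at least $w_S$ times as an entry of $\Gamma$: list the elements of $S$ and append $k-|S|/2$ pairs of equal indices. This proves the theorem.
\end{proof}

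\begin{remark}
The weights cannot be dropped for all-to-all directions. Take $k=2$, $Z_j=ic_{2j-1}c_{2j}$ and $K=b\sum_jZ_j$. The observable $m^{-1}\big(\sum_j(Z_j-\tanh b)\big)^2$ has bounded variance, but its quadratic coefficients have squared norm $4m\tanh^2b$.
\end{remark}

\section{Protocols and proof of the upper bounds}\label{sec:upper}

\paragraph{Reconstruction.}
Given estimates $\hat\mu_S=\mu_S(\theta)+\xi_S$, let $\hat\theta$ maximise $\theta'\cdot\hat\mu-\log\Tr e^{K_{\theta'}}$ over $\theta'\in\Theta$, and output $\rho_{\hat\theta}$. Put $v=\hat\theta-\theta$, and let $\J$ be as in \eqref{eq:J} for this pair. First-order optimality on the convex set $\Theta$ gives $v\cdot(\mu(\hat\theta)-\hat\mu)\le0$, that is,
\begin{equation}\label{eq:basic}
\J\le v\cdot\xi .
\end{equation}
On $\Theta_b$ we have $\|v\|_1\le2mb$. As in classical estimation over $\ell_1$ balls \cite{DJ94}, split each $|\xi_S|$ at a level $t\ge0$. Cauchy--Schwarz and \eqref{eq:Jlower} give
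\begin{equation}\label{eq:oracle}
\J\lesssim mt+\mathcal R_t,\qquad \mathcal R_t=\sum_Sw_S(|\xi_S|-t)_+^2 .
\end{equation}
On the ball $B$, Lemmas~\ref{lem:metric} and~\ref{lem:quartic} give $\J\gtrsim\|v\|_2^2$. So \eqref{eq:oracle} holds there with $t=0$. We will use that a tail bound $\Prob(|\xi|>y)\le2e^{-y^2/\varsigma^2}$ implies $\E(|\xi|-t)_+^2\le2\varsigma^2e^{-t^2/\varsigma^2}$.

\begin{lemma}[single copies]\label{lem:single}
Let $m\ge k$. Nonadaptive matchgate measurements on $N$ copies give estimates with
\[
\E\mathcal R_t\lesssim m^{2k}\varsigma^2e^{-ct^2/\varsigma^2},\qquad\varsigma^2=m^k/N,
\]
for all $t\ge0$, where $c>0$ depends only on $k$.
\end{lemma}

\begin{proof}
This is the shadow estimator of \cite{ZRM21}. For each copy, draw a uniform perfect matching of the indices and measure the commuting operators $ic_ac_e$ on its pairs. A set $S$ of size $2j$ is a union of pairs with probability $\pi_j=\binom mj/\binom{2m}{2j}\asymp m^{-j}$. In that case record the measured value of $\gamma_S$ divided by $\pi_j$, and otherwise record zero. The record is unbiased, and its absolute value and second moment are at most $1/\pi_j$. Average the records and clip to $[-1,1]$, so that $|\xi_S|\le2$. Bernstein's inequality gives
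\[
\Prob(|\xi_S|>y)\le2e^{-N\pi_jy^2/5}\le2e^{-cw_Sy^2/\varsigma^2}.
\]
Integrate this bound and sum over the $O(m^{2k})$ sets, using $w_S\ge1$.
\end{proof}

The collective protocol measures each empirical mean weakly. Viewing the back-action as a small random rotation of all copies follows Sinha \cite{Sin24}. The bound \eqref{eq:budget} limits the total effect of these rotations.

\begin{lemma}[collective measurements]\label{lem:collective}
Let $0<\kappa\le1/|\I|$. A measurement on $2n$ copies gives estimates with
\[
\E\mathcal R_t\lesssim m^{2k}\big(\varsigma^2e^{-ct^2/\varsigma^2}+\kappa\big),\qquad\varsigma^2=\frac1n+\frac1{\kappa n^2},
\]
for all $t\ge0$, where $c>0$ is an absolute constant.
\end{lemma}

\begin{proof}
Order $\I$ uniformly at random. Process the first half of the list on $n$ copies and the second half on the other $n$. To process $S$, let $G_S$ be the sum of $\gamma_S$ over these copies, and apply the instrument with Kraus operators
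\[
(\kappa/2\pi)^{1/4}\exp\big(-\kappa(y-G_S)^2/4\big),\qquad y\in\R .
\]
Its outcome $y_S$ is distributed as the value of $G_S$ plus independent Gaussian noise of variance $1/\kappa$. Averaged over its outcome, the instrument conjugates all $n$ copies by the same unitary $e^{i\chi\gamma_S/2}$, where $\chi$ is a centred Gaussian of variance $\kappa$.

The quantity $\E\mathcal R_t$ depends only on the marginal law of each estimate. We may therefore suppose that the copies are in the state $\sigma_S^{\otimes n}$ just before step $S$, where $\sigma_S$ arises from $\rho_\theta$ by the independent rotations of the earlier steps in that half. Put $x_S=\Tr(\sigma_S\gamma_S)$. Given the order and the angles, $y_S/n-x_S$ is centred and subgaussian with variance proxy $\varsigma^2$.

Condition on the order. An earlier step $R$ affects the expectation $x$ of $\gamma_S$ only if $\gamma_R$ and $\gamma_S$ anticommute. It then replaces $x$ by
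\[
x\cos\chi\pm\Tr(\sigma_R\,i\gamma_R\gamma_S)\sin\chi .
\]
As $\E\cos\chi=e^{-\kappa/2}$, we have $\E x_S=f_S\mu_S$ with a known factor $f_S\in[e^{-1/2},1]$. Set $\hat\mu_S=y_S/(nf_S)$. The variables $\cos\chi$ and $\sin\chi$ are uncorrelated, with variances at most $\kappa^2$ and $\kappa$. The law of total variance, applied at each step, gives
\[
\Var x_S\le|\I|\kappa^2+\kappa\sum_{R\in\I}\E|\Tr(\sigma_R\gamma_R\gamma_S)|^2 .
\]

For every state $\sigma$ we have
\begin{equation}\label{eq:pairs}
\sum_{R,S\in\I}w_S|\Tr(\sigma\gamma_R\gamma_S)|^2\lesssim m^{2k}.
\end{equation}
To see this, fix $|R|=2l$, $|S|=2j$ and $|R\cap S|=r$. Each possible symmetric difference arises from $O(m^r)$ pairs. By \eqref{eq:budget} these terms contribute $O(m^{k-j}m^rm^{l+j-r})=O(m^{2k})$.

Now average over the order. Given the earlier steps in one half, the next set is uniform among at least $|\I|/2$ sets, and the current state does not depend on which one is chosen. By \eqref{eq:pairs}, each step therefore contributes $O(\kappa m^{2k}/|\I|)$ to the mean of $\sum_Sw_S\Var x_S$. Since $\sum_Sw_S\lesssim m^{2k}$ and $|\I|\kappa\le1$, that mean is $O(\kappa m^{2k})$ in total. Finally,
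\[
(|\xi_S|-t)_+^2\le2\big(|y_S/n-x_S|/f_S-t\big)_+^2+2(x_S/f_S-\mu_S)^2 .
\]
Multiply by $w_S$, take expectations and sum.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:ball}]
For the ball take $s=m^4$ and $L=1$. Let $a_0$ be a small constant, and set $\kappa=a_0\epsilon^2/m^{2k}$. We can ensure that $\varsigma^2\le a_0\epsilon^2/(sL)$ with $O(m^ksL/\epsilon^2)$ copies in Lemma~\ref{lem:single}. In Lemma~\ref{lem:collective} the same takes
\[
O\big((sL+m^k\sqrt{sL})/\epsilon^2\big)=O\big(m^k\sqrt{sL}/\epsilon^2\big)
\]
copies, because $sL\le m^{2k}$.

If $s=m^{2k}$, take $t=0$. Then \eqref{eq:oracle} gives $\E\J\lesssim a_0\epsilon^2$. Otherwise $s=m^2/\epsilon^2$, and we take $t=\varsigma\sqrt{L/c}$. Then
\[
\E\J\lesssim m\varsigma\sqrt L+s\varsigma^2+a_0\epsilon^2\lesssim\sqrt{a_0}\,\epsilon^2 .
\]
The implied constants in these two bounds do not depend on $a_0$. For small $a_0$, Markov's inequality and \eqref{eq:J} give $T(\rho_{\hat\theta},\rho_\theta)\le\epsilon$ with probability at least $2/3$.
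\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
For fermions, the Hessian bound is the second claim of Proposition~\ref{prop:convex} with $b=\Delta\beta$. For qubits, assign four Majorana operators to each qubit and represent its Pauli operators by $ic_2c_3$, $ic_3c_1$ and $-ic_1c_2$. Operators belonging to different qubits commute, so this is a multiple of the standard representation. The log-partition function changes by an additive constant, and a Pauli string of weight at most $k$ becomes $\pm\gamma_S$ with $|S|\le2k$. So the fermionic case applies.

A greedy colouring splits the terms into at most $2k\Delta$ groups, each with pairwise disjoint supports. Measuring each group on an equal share of $N$ copies gives $\E\|\xi\|_2^2=O(m/N)$. Reconstruct over the cube $\|\theta\|_\infty\le\beta$. By \eqref{eq:J} and \eqref{eq:basic}, $c\|v\|_2^2\le\J\le\|v\|_2\|\xi\|_2$. Hence both $\|v\|_2^2$ and $\J$ are $O(\|\xi\|_2^2)$, and Markov's inequality finishes the proof.
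\end{proof}

\section{Open questions}\label{sec:open}

\paragraph{Collective measurements at constant error.}
For two-body interactions and fixed small $\epsilon$, the single-copy cost on $\Theta_b$ is $\tilde\Theta(m^4)$. The collective cost lies between $\Omega(m^2)$ and $\tilde O(m^3)$.
\begin{question}
What is the collective exponent at constant error?
\end{question}

\paragraph{Dense random interactions.}
Lemmas~\ref{lem:LR} and~\ref{lem:freq} use absolute sums of couplings. They do not see the cancellations that make the SYK model extensive.
\begin{question}
Does Proposition~\ref{prop:convex} hold for typical SYK couplings at every fixed temperature?
\end{question}

\section{Discussion}

\paragraph{Where entanglement helps.}
At fixed temperature, Corollary~\ref{cor:sparse} shows that a known interaction pattern of bounded degree costs only $O(m/\epsilon^2)$ single copies. When all $k$-body terms are possible, one copy carries information of order $m^k$ about order $m^{2k}$ couplings near infinite temperature. Theorem~\ref{thm:main} shows that this ratio is the whole worst-case advantage of collective measurements at high accuracy. Lowering the temperature to any positive constant changes neither exponent.

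\paragraph{The role of correlations.}
Proposition~\ref{prop:convex} bounds fluctuations from below. It allows them to be very large, as they are at a critical point, which is why no clustering hypothesis enters. The one extensive sum whose fluctuations must be small is the operator $W$ in Lemma~\ref{lem:parts}. Identity \eqref{eq:bochner} expresses its second moment through graded commutators, and real-time locality bounds those in every phase.

\end{document}
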